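# Contextual Bandits with Learned Action Embeddings: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms for large action spaces rely on an action embedding that is supplied in advance. We determine the cost of learning this embedding from rewards. Consider the bilinear model with $K$ actions, $d$-dimensional embeddings, and contexts in $\mathbb R^p$ drawn from an arbitrary unknown distribution. For $K\ge p$, we prove that the minimax regret over a long horizon $T$ is $p^{1/4}\sqrt{KT}$, up to logarithms and a polynomial in $d$. This improves on the rate $\sqrt{pKT}$ obtained by ignoring the embedding, and it rules out the rate $\sqrt{(K+p)T}$ suggested by counting parameters. The upper bound needs no eigenvalue, margin or incoherence condition. The exponent arises because most actions need only be tested, and testing a linear function is cheaper than learning it by a factor of $\sqrt p$. For policy learning, we give a polynomial-time algorithm with the optimal dependence on $K$ and $p$ in every regime. We also show that the saving can disappear if contexts are adaptive or the class of context embeddings is arbitrary.

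## 1 Introduction

We study contextual bandits in which the learner must discover how its actions are related. A recommender repeatedly sees a user, displays one of $K$ items, and observes a reward. When $K$ is large, it is common to model the mean reward as the inner product of an item embedding and a user embedding. Zhu, Foster, Langford and Mineiro (2022) showed that if the item embedding is known, then regret and computation can be made independent of $K$. Their experiments obtain the embedding from a language model or from a fully supervised prefix of the data.

Without such side information, the embedding must be learned from bandit feedback. Every action then has to be tried, so regret $\sqrt{KT}$ is unavoidable. The question is whether $K$ is added to the complexity of the context model or multiplies it. For linear context models in $\mathbb R^p$, existing methods leave this open.

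- Linear bandit algorithms ignore the shared structure and have regret $\tilde O(\sqrt{pKT})$ (Auer, 2002; Chu et al., 2011).
- Reductions to regression use the structure for prediction, but pay a factor $K$ for exploration. They give $\tilde O(\sqrt{dK(K+p)T})$ (Foster and Rakhlin, 2020).
- General low-rank bandit bounds scale as $(K+p)^{3/2}\sqrt{dT}$ (Jun et al., 2019; Lu et al., 2021). Better bounds are known for one-hot contexts under further assumptions (Jedra et al., 2024).

To our knowledge, no earlier algorithm improves on $\sqrt{pKT}$ for general context distributions.

**Contributions.** We take the bilinear model from the experiments of Zhu et al. (2022),
$$f^\star(x,a)=\langle\phi^\star(a),W^\star x\rangle, \tag{1}$$
and treat both $\phi^\star:[K]\to\mathbb R^d$ and $W^\star\in\mathbb R^{d\times p}$ as unknown. For i.i.d. contexts, $K\ge p$ and $T\ge Kp^2$, we prove
$$\tilde\Omega\big(p^{1/4}\sqrt{KT}\big)\ \le\ \text{minimax regret}\ \le\ \tilde O\big(d^{3/2}p^{1/4}\sqrt{KT}\big).$$
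For all $K$ and $p$, we show that the number of rounds needed to learn an $\varepsilon$-optimal policy, for small $\varepsilon$, is $(p+K\sqrt p)/\varepsilon^2$ up to logarithms and $\mathrm{poly}(d)$. The policy learning algorithm runs in polynomial time. The $\sqrt T$-regret algorithm uses exhaustive search.

Two further lower bounds, both with $d=1$, explain our choice of setting. Adaptive contexts force regret $\Omega(\sqrt{p\min\{K,p\}T})$. A general class $\mathcal G$ of context embeddings can force regret $\Omega(\sqrt{KT\log|\mathcal G|})$.

**Our techniques.** Our algorithms build a spanner for an embedding that they cannot see. They test every action against the current model and learn in full only a few. To keep regret low, an action may be examined only on contexts where it is nearly optimal. Different actions are therefore observed on different regions, and a test can miss an error that occupies a small part of a region. We address this by testing actions at random precisions and compressing the learned actions into a short certificate. Because it is short, the certificate generalizes to actions that were never learned, and it identifies the contexts on which their predictions can be trusted.

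### 1.1 Organization

Section 2 gives the model. Section 3 treats policy learning as a warm-up. Section 4 presents the main algorithm, and Section 5 states the lower bounds. Related work and open problems follow in Sections 6 and 7. The appendices contain the proofs.

## 2 Problem Setting

In each round $t\le T$, a context $x_t$ is drawn independently from an unknown distribution $\mu$ on the unit ball of $\mathbb R^p$. The learner selects $a_t\in[K]$ and receives a reward $r_t$. The reward is drawn from a fixed distribution that depends on $(x_t,a_t)$, with mean $f^\star(x_t,a_t)$ and 1-sub-Gaussian noise. We assume $K,p\ge2$ and $d\le\min\{K,p\}$.

**Assumption 1 (Realizability).** $f^\star$ belongs to the class $\mathcal F$ of functions (1) with $\|\phi(a)\|\le1$ and $\|W\|_{\rm op}\le1$.

Equivalently, $f^\star(x,a)=\langle\theta_a,x\rangle$, where $\theta_1,\dots,\theta_K$ lie in the unit ball and span at most $d$ dimensions. The learner knows $d$ and $T$.

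**Regret.** We write
$$\mathbf{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f^\star(x_t,a)-f^\star(x_t,a_t)\Big).$$
The *suboptimality* of a policy is its expected regret on one fresh context.

### 2.1 Basic Tools

**Lemma 1 (Least squares).** Suppose that a regression function $f^\star$ and all members of a class $\mathcal H$ are bounded by $b\ge1$. Suppose $\mathcal H$ has a $1/n$-cover of size $e^H$ in the supremum norm. Given $n$ i.i.d. examples with 1-sub-Gaussian noise, the least squares fit satisfies, with probability $1-\delta$,
$$\mathbb E(\hat f-f^\star)^2=O\Big(\inf_{f\in\mathcal H}\mathbb E(f-f^\star)^2+\frac{b^2(H+\log(2/\delta))}{n}\Big).$$

This is the standard consequence of Bernstein's inequality for the excess loss and a union bound over the cover. For $\mathcal F$, one can take $H=O(d(K+p)\log(nKp))$.

**Lemma 2 (Volumetric spanners; Hazan and Karnin, 2016).** Every finite set $Q$ in a $k$-dimensional space contains a multiset of at most $12k$ vectors such that each element of $Q$ is a linear combination of them, with coefficient vector of Euclidean norm at most one.

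We also use the following Chernoff bounds. If $S$ is a sum of independent $[0,1]$-valued variables, then each of
$$S\le2\,\mathbb ES+t,\qquad S\ge\tfrac12\mathbb ES-t \tag{2}$$
holds with probability at least $1-e^{-t}$.

### 2.2 Additional Notation

Let $\mathbb B$ be the Euclidean unit ball, and let $\operatorname{aconv}(Q)$ be the convex hull of $Q\cup-Q\cup\{0\}$. Put
$$\Lambda=\lceil C_0\log(KpT)\rceil,\qquad\kappa=\sqrt{2d\Lambda},\qquad\Gamma=\sqrt{Kp(K+p)}.$$
The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\Lambda$.

A quantity is *negligible* if it is at most $(KpT)^Ce^{-\Lambda/C}$ for an absolute constant $C$ independent of $C_0$. We take $C_0$ large enough that all negligible quantities below are at most $(KpT)^{-10}$. "With high probability" (w.h.p.) means outside an event of negligible probability. "For essentially all $x$" means outside a set of negligible $\mu$-mass. By Fubini's theorem and Markov's inequality, a property that holds w.h.p. for each fixed $x$ also holds w.h.p. for essentially all $x$.

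## 3 Warm-Up: Efficient Policy Learning via Testing

Learning a linear function takes about $p$ labels, while detecting that it is nonzero takes about $\sqrt p$ (Ingster et al., 2010; Kong and Valiant, 2018). We need a version of this fact that holds for every context distribution.

Fix a region $X$, a rate $q\in(0,1]$ and a function $R(x)=\langle\omega,x\rangle$ with $\|\omega\|\le2$. Draw $n$ contexts. Whenever $x_t\in X$, observe with probability $q$ a label $y_t$ of mean $R(x_t)$ and variance at most one. Set $\zeta_t=y_t/q$ if a label was observed, and $\zeta_t=0$ otherwise.

Let $\Pi$ be the orthogonal projection onto the column space of the $n\times p$ matrix with rows $x_t\mathbf 1\{x_t\in X\}$. This matrix includes the unlabeled contexts. The *test statistic* $\hat e$ is the median of $8\Lambda$ independent copies of
$$\frac1n\sum_{t\ne t'}\Pi_{tt'}\zeta_t\zeta_{t'}. \tag{3}$$

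**Lemma 3.** Let $e=\mathbb E[\mathbf 1_X(x_1)R(x_1)^2(1-\Pi_{11})]$, which does not depend on $q$. Then
$$\mathbb E[\mathbf 1_XR^2]-4p/n\le e\le\mathbb E[\mathbf 1_XR^2],$$
and w.h.p. $|\hat e-e|\le e/2+65\sqrt p/(nq)$.

Algorithm 1 uses this test to decide which actions to learn in full. We call these actions *anchors*.

> **Algorithm 1: TestAndSpan**
>
> **Input:** accuracy $\sigma\le1$. Start with $F=\emptyset$ and repeat the following at most $2d\Lambda$ times.
>
> 1. Play each action $a$ for $\lceil d\Lambda^2/\sigma^2\rceil$ rounds. Fit $\hat\theta_a$ by least squares over $\kappa\operatorname{aconv}\{\tilde\theta_b:b\in F\}$.
> 2. Play uniformly for $8\Lambda n$ rounds, where $n=\lceil(p+K\sqrt p)/\sigma^2\rceil$. For each $a$, compute $\hat e_a$ with $X=\mathbb B$, $q=1/K$ and labels $(r_t-\langle\hat\theta_a,x_t\rangle)/\kappa$.
> 3. If all $\hat e_a\le C\sigma^2$, return the policy $x\mapsto\arg\max_a\langle\hat\theta_a,x\rangle$.
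> 4. Otherwise, add to $F$ one action $b$ with $\hat e_b>C\sigma^2$. Play it for $\lceil Cp\Lambda/\sigma^2\rceil$ rounds, and fit $\tilde\theta_b$ by least squares over $\mathbb B$.

**Theorem 1.** For a large constant $C$ and a suitable $\sigma$, Algorithm 1 uses at most $T$ rounds and $\mathrm{poly}(K,p,T)$ time. W.h.p., it returns a policy with suboptimality
$$\tilde O\Big(d^2\sqrt{(p+K\sqrt p)/T}\Big).$$

**Proof sketch for Theorem 1.** An action can fail its test only if it lies well outside the hull of the current anchors. The next lemma, a determinant argument in the style of Awerbuch and Kleinberg (2008), shows that this happens only $\tilde O(d)$ times.

**Lemma 4.** Let $y_1,\dots,y_k$ have norm at most $T$ and span at most $2d$ dimensions. If $y_j\notin\kappa\operatorname{aconv}(\mathbb B\cup\{y_i:i<j\})$ for every $j$, then $k<2d\Lambda$.

Committing to the returned policy gives regret of order $T^{2/3}$.

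## 4 Near-Optimal Regret

Section 4.1 reduces regret minimization to an estimation problem, and Section 4.2 solves that problem.

### 4.1 Algorithm and Statistical Guarantees

**Theorem 2.** For every context distribution, Algorithm 2 below has regret $\tilde O(d^{3/2}\sqrt{\Gamma T})$. In particular, if $K\ge p$, then
$$\mathbf{Reg}(T)=\tilde O\big(d^{3/2}p^{1/4}\sqrt{KT}\big).$$

The algorithm keeps a list $N(x)$ of plausible actions for each context. Its main ingredient estimates all listed rewards while playing only listed actions.

**Theorem 3.** There is $M=O(d^3\Lambda^8\Gamma)$ with the following property. Let $N(x)\subseteq[K]$ be arbitrary nonempty measurable lists, and let $\Delta,\alpha\in(0,1]$ satisfy $M/(\alpha\Delta^2)\le T$. The procedure $\mathsf{ListEstimate}(N,\Delta,\alpha)$ uses at most $M/(\alpha\Delta^2)$ rounds and always plays in $N(x_t)$. W.h.p., it returns a function $\bar f$ with
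$$\mu\Big\{x:\max_{a\in N(x)}|\bar f(x,a)-f^\star(x,a)|>\Delta\Big\}\le\alpha.$$

> **Algorithm 2: SpannerElimination**
>
> Set $N_1(x)=[K]$, $\Delta_\ell=2^{-\ell}$ and $\alpha_0=\sqrt{M/T}$. For $\ell=1,2,\dots$, while $\Delta_\ell\ge\alpha_0$:
>
> 1. Compute $\bar f_\ell=\mathsf{ListEstimate}(N_\ell,\Delta_\ell,\alpha_0/\Delta_\ell)$.
> 2. Set $N_{\ell+1}(x)=\{a\in N_\ell(x):\bar f_\ell(x,a)\ge\max_{b\in N_\ell(x)}\bar f_\ell(x,b)-2\Delta_\ell\}$.
>
> Afterwards, play from the last lists. Stop whenever the horizon is reached.

### 4.2 Estimation on Lists

If the lists have size at most $D$, uniform exploration and least squares achieve the guarantee of Theorem 3 with $D(K+p)$ in place of $\Gamma$. This suffices when $D\le D_0:=Kp/\Gamma$. Longer lists are shortened by a subroutine, Halve.

Halve receives *pending* lists $U(x)\subseteq N(x)$, which contain the actions that still need an estimate. They satisfy $|U(x)|\le D$, where $D_0<D\le K$. Define
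$$X=\{x:|U(x)|>D/2\},\qquad X_a=\{x\in X:a\in U(x)\}.$$
Halve also receives a tolerance $\eta$ and a bound $s\in[\eta,1]$ on $\mu(X)$. With $C_1$ a large constant, its parameters are
$$\sigma=\frac{\Delta}{16000\,d\sqrt\Lambda},\qquad n=\Big\lceil\frac{C_1d\Lambda^2\Gamma}{\eta\sigma^2}\Big\rceil,\qquad\lambda=\frac{200\Lambda D\Gamma}{Kn},$$
$$h_0=\frac{sD}{K},\qquad\beta=\frac1{20000\,d},\qquad m=\frac{6d\Lambda K}{\beta D}.$$
It first fits a model $\hat f\in\mathcal F$, and then finds pairs $(x,a)$ on which the residual $R=f^\star-\hat f$ is small. This uses three devices.

**Screening.** To *play at rates $q_a$ on regions $X_a$* means to choose each action $a$ with probability $q_a\mathbf 1\{x_t\in X_a\}$. The remaining probability goes to a default action in $N(x_t)$, whose reward is discarded. The default is also used if the probabilities sum to more than one, which we call an *overflow*, and in all rounds where no action is specified.

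The procedure Screen draws independent uniform $\xi_a\in(0,1)$ and sets
$$q_a=\frac1{3\Lambda D\max\{\xi_a,1/D\}}.$$
It plays at these rates on the regions $X_a$ for $8\Lambda n$ rounds, and computes the test statistics $\hat e_a$ from the labels $r_t-\hat f(x_t,a)$. It returns
$$\{a:\xi_a\le1/D\ \text{ or }\ \hat e_a\ge2\lambda\xi_a\}.$$
Thus even an action whose residual is too small for an ordinary test has a proportional chance of being returned.

**Depth.** A *$(Y,k)$-block* consists of $k$ independent contexts $x_1,\dots,x_k$. It *dominates* $x$ if $xx^\top\preceq\sum_{i:x_i\in Y}x_ix_i^\top$. Let $\operatorname{dep}_{Y,k}(x)$ be the probability of this event. Depth is nondecreasing in $Y$ and in $k$. At contexts of constant depth, regression on $Y$ gives pointwise accuracy.

**Certificates.** Fix a $\sigma$-net $\mathcal N$ of the ball of radius 2 in $\mathbb R^{2d}$, with $|\mathcal N|\le(5/\sigma)^{2d}$. A *certificate* is a set $F$ of at most $m$ anchors together with vectors $z_b\in\mathcal N$ for $b\in F$. Given regions $Z_b$ and positive weights $w(x,b)$, it defines a norm on $\mathbb R^{2d}$ for each context:
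$$\|v\|_{x,w}=\min\Big\{\|y\|+\sum_b|c_b|\,w(x,b)\ :\ v=y+\sum_bc_bz_b\Big\}. \tag{4}$$
The sums run over the anchors $b\in F$ with $x\in Z_b$. We will use $w=|R|+\sigma$ and an estimate of it. If the $z_b$ embed the anchors' residuals, then (4) bounds the residual at $x$ of an action with embedding $v$.

**Definition 1.** Fix a sample $\mathcal S$ of $n$ contexts, counted with multiplicity, and numbers $h_a>0$. A certificate *$c$-explains action $a$ under $w$* if some witness $v\in\mathcal N$ satisfies both of the following.

- **(i)** $w(x,a)\le c(\|v\|_{x,w}+2\sigma)$ for every $x\in\mathcal S\cap Z_a$.
- **(ii)** $\|v\|_{x,w}\le c\kappa\,w(x,a)$ for all but $\beta nh_a$ of the $x\in\mathcal S\cap Z_a$.

In words, the bound (4) is always valid and usually tight.

> **Algorithm 3: Halve**
>
> 1. For $n$ rounds, play uniformly from $U(x_t)$ whenever $x_t\in X$. Fit $\hat f\in\mathcal F$ by least squares. Let $\hat h_a$ be the fraction of the $n$ contexts that lie in $X_a$, and set
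> $$h_a=2\hat h_a+h_0,\qquad k_a=\lceil2000p/h_a\rceil,\qquad\gamma_a=200\Lambda k_a/(n\sigma^2).$$
> 2. Run Screen to obtain $A_0$. Define the crowded set $X_{\rm cr}=\{x\in X:\sum_{a\in A_0\cap U(x)}\gamma_a>1/100\}$, and put $Y_a=X_a\setminus X_{\rm cr}$.
> 3. Observe $32\Lambda n$ contexts. For each $a$, form $32\Lambda$ disjoint $(Y_a,k_a)$-blocks from them. Let $Z_a$ be the set of $x\in Y_a$ dominated by at least three quarters of these blocks.
> 4. Observe a sample $\mathcal S$ of $n$ contexts.
> 5. Run Screen afresh to obtain $A$. For $n$ rounds, play the actions $a\in A$ at rates $\gamma_a$ on the regions $Y_a$. Fit each $\tilde\theta_a$ by ordinary least squares, and put $\hat w(x,a)=|\langle\tilde\theta_a,x\rangle-\hat f(x,a)|+\sigma$.
> 6. Find a certificate with $F\subseteq A$ that 4-explains every $a\in A$ under $\hat w$. If there is none, return without settling any pair.
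> 7. For $a\notin A$, let $P_a$ be a volumetric spanner of
> $$Q_a=\big\{v\in\mathcal N:\ \|v\|_{x,\hat w}\le64\kappa\sigma\text{ for all but }2\beta nh_a\text{ of the }x\in\mathcal S\cap Z_a\big\}.$$
> 8. For $a\in A$ and $x\in Z_a$, *settle* the pair $(x,a)$ with the estimate $\langle\tilde\theta_a,x\rangle$. For $a\notin A$ and $x\in Z_a$, settle it with the estimate $\hat f(x,a)$ if $\|v\|_{x,\hat w}\le64\kappa\sigma$ for all $v\in P_a$. Remove settled pairs from the pending lists.

**Lemma 5.** W.h.p., Halve has both of the following properties.

- **(a)** The contexts with more than $D/2$ pending actions afterwards have mass at most $s/2$.
- **(b)** The contexts that receive an estimate with error above $\Delta$ have mass at most $\eta$.

**Proof sketch for Lemma 5.** A certificate has description length about $K/D$, and it explains every screened action. Screening selects actions with probability proportional to their squared residual divided by $\lambda$. The unexplained actions therefore have total squared residual about $\lambda K/D\approx\Gamma/n$, and the list size cancels.

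An explained action that passed its test has a small residual on most of its region, so its witness lies in $Q_a$. The learner does not know the witness, but a spanner of $Q_a$ controls all candidates at once. Each spanner vector is large on only a small fraction of contexts, so most pairs are settled.

**The procedure ListEstimate.** Set $U=N$ and $\eta=\alpha/(3\Lambda^2)$. For $D=K,K/2,\dots$, while $D>D_0$, do the following.

1. Call Halve with $s=1,1/2,1/4,\dots$, while $s\ge\eta$.
2. At contexts that still have more than $D/2$ pending actions, settle all pending pairs with the estimate zero.

Finally, play uniformly from the remaining pending lists for $n$ rounds, and settle the remaining pairs by least squares over $\mathcal F$.

## 5 Lower Bounds

**Theorem 4.** Let $d=1$ and $T\ge Kp^2$.

- **(a)** Let contexts be uniform on $\{\pm p^{-1/2}\}^p$. Every algorithm has, on some instance,
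$$\mathbf{Reg}(T)=\Omega\Big(\sqrt{\big(p+K\sqrt{p/\log T}\big)T}\Big).$$
The same quantity divided by $T$ bounds from below the worst-case expected suboptimality of a policy returned after $T$ rounds.
- **(b)** If contexts may depend on past actions and rewards, every algorithm has $\mathbf{Reg}(T)=\Omega(\sqrt{p\min\{K,p\}T})$ on some instance.

Part (a) matches Theorem 1 for all $K$ and $p$, and Theorem 2 for $K\ge p$, up to logarithms and $\mathrm{poly}(d)$. Part (b) shows that Theorem 2 does not extend to adaptive contexts. It does not extend to general function classes either.

**Theorem 5.** Let $K\ge64$, $T\ge K\ln J$ and $J\ge16(1+2\ln(4T))^2$. There are an i.i.d. context distribution and a class $\mathcal G$ of $J$ functions into $[-1,1]$ with the following property. Every algorithm has regret $\Omega(\sqrt{KT\log J})$ for some $f^\star(x,a)=\phi^\star(a)g^\star(x)$ with $g^\star\in\mathcal G$ and $\phi^\star(a)\in\{0,1\}$.

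## 6 Additional Related Work

**Low-rank reward matrices.** One-hot contexts give the problem studied by Jain and Pal (2022), Lee et al. (2023) and Jedra et al. (2024). Lu and Zhang (2026) study its clustered version. Jedra et al. obtain regret of order $(K+p)^{3/4}\sqrt T$ for incoherent, well-conditioned matrices. Theorem 2 attains that dependence on $K$ and $p$ for arbitrary context vectors and without those conditions. Our lower bound uses dense contexts and does not apply to the one-hot case.

**Testing faster than learning.** Statistic (3) is a variant of the quadratic estimators of Dicker (2014) and Kong and Valiant (2018). In contextual bandits, such estimators have been used for model selection (Foster et al., 2019) and for estimating the optimal value (Kong et al., 2020). We use them to choose which actions to learn.

**Other sources of ideas.** Algorithm 1 follows the pattern of adaptive matrix completion, which tests a column before reading it in full (Krishnamurthy and Singh, 2013). Screen is a form of precision sampling (Andoni et al., 2011). The use of certificates is inspired by sample compression (Littlestone and Warmuth, 1986) and graph containers (Kleitman and Winston, 1982). Agarwal et al. (2012) prove a bound similar to Theorem 5 for classes with no rank restriction.

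## 7 Discussion

With a learned embedding and many actions, each action costs as much as testing a linear function. Three questions remain open.

- **Computation.** Halve solves a low-rank least squares problem and searches for a certificate. We do not know whether Theorem 2 can be attained in polynomial time.
- **The remaining gaps.** For $K<p$, our regret bounds are of order $\sqrt{p\sqrt K\,T}$ and $\sqrt{(p+K\sqrt p)T}$, which do not match. We have also not determined the dependence on $d$.
- **Other function classes.** Theorems 2 and 5 suggest that the cost per action is governed by the complexity of testing the class. A general characterization is still missing.

## A Proofs and Supporting Results from Section 3

### A.1 Supporting Results

**Proof of Lemma 3.** Let $\tilde x_t=x_t\mathbf 1_X(x_t)$ and $\rho_t=R(\tilde x_t)$. Then $|\rho_t|\le2$, $\Pi\rho=\rho$ and $\operatorname{tr}\Pi\le p$. Let $S$ be the sum in (3), without the factor $1/n$. Its mean given the contexts is
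$$G=\sum_t(1-\Pi_{tt})\rho_t^2.$$
By symmetry, $\mathbb EG=ne$. Since $0\le\sum_t\Pi_{tt}\rho_t^2\le4p$, the first claim follows.

Given the contexts, the $\zeta_t$ are independent, with means $\rho_t$ and variances at most $5/q$. Let $\Pi^\circ$ be $\Pi$ with its diagonal set to zero, so that $(\Pi^\circ\rho)_t=(1-\Pi_{tt})\rho_t$. The terms of $S$ that are linear and quadratic in $\zeta-\rho$ are uncorrelated. Hence
$$\operatorname{Var}(S\mid x_{1:n})\le\frac{20}{q}\|\Pi^\circ\rho\|^2+\frac{50}{q^2}\|\Pi^\circ\|_F^2\le\frac{20G}{q}+\frac{50p}{q^2}.$$

Let $G^{(t)}$ be the value of $G$ when $\tilde x_t$ is replaced by zero. We have $\Pi_{ii}=\min\{\|c\|^2:\sum_jc_j\tilde x_j=\tilde x_i\}$, so this replacement cannot decrease any other diagonal entry. The rank does not increase, so the total increase of those entries is at most $\Pi_{tt}$. Therefore
$$0\le G-G^{(t)}\le(1-\Pi_{tt})\rho_t^2+4\Pi_{tt}\le4.$$
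The Efron–Stein inequality gives $\operatorname{Var}G\le\sum_t\mathbb E(G-G^{(t)})^2\le4ne+16p$. Thus $\operatorname{Var}S\le24ne/q+66p/q^2$. By Chebyshev's inequality, with probability at least $3/4$,
$$|S/n-e|\le2\sqrt{\frac{24e}{nq}}+\frac{2\sqrt{66p}}{nq}\le\frac e2+\frac{65\sqrt p}{nq}.$$
By Hoeffding's inequality, the median violates this bound with probability at most $e^{-\Lambda}$. ∎

**Proof of Lemma 4.** Suppose the hypothesis holds with $k=2d\Lambda$. Work in the span of the vectors, and let $H_j=I+\sum_{i<j}y_iy_i^\top$.

If $y_j^\top H_j^{-1}y_j\le1$, then $y_j=y+\sum_{i<j}c_iy_i$ with $\|y\|^2+\|c\|^2\le1$. This gives $\|y\|+\|c\|_1\le\sqrt j\le\kappa$, contrary to the hypothesis. So each $y_j$ at least doubles the determinant, and
$$2^{2d\Lambda}\le(1+2d\Lambda T^2)^{2d}.$$
This is false for large $C_0$. ∎

### A.2 Proof of Theorem 1

The algorithm uses $O(d^2\Lambda^3(p+K\sqrt p)/\sigma^2)$ rounds. Choose $\sigma=\tilde O(d\sqrt{(p+K\sqrt p)/T})$ so that this bound equals $T$. If $\sigma>1$, the claim is trivial.

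Write $\|\theta\|_\mu^2=\mathbb E\langle\theta,x\rangle^2$ and $\omega_a=(\theta_a-\hat\theta_a)/\kappa$, and note that $\|\omega_a\|\le2$. By Lemmas 1 and 3, w.h.p. every anchor satisfies $\|\tilde\theta_b-\theta_b\|_\mu\le\sigma$, and in every iteration
$$\|\theta_a-\hat\theta_a\|_\mu^2=O\Big(\inf_{\theta\in\kappa\operatorname{aconv}\{\tilde\theta_b\}}\|\theta_a-\theta\|_\mu^2+\kappa^2\sigma^2\Big),$$
$$\tfrac12\|\omega_a\|_\mu^2-67\sigma^2\le\hat e_a\le\tfrac32\|\omega_a\|_\mu^2+65\sigma^2.$$

If $\theta_a\in\kappa\operatorname{aconv}(\sigma\mathbb B\cup\{\theta_b:b\in F\})$, the infimum is at most $\kappa^2\sigma^2$. In that case $a$ passes its test, provided $C$ is large. Lemma 4, applied to the vectors $\theta_b/\sigma$, now shows that the algorithm returns a policy with fewer than $2d\Lambda$ anchors.

At that point $\|\omega_a\|_\mu=O(\sigma)$ for all $a$, and the $\omega_a$ span at most $3d\Lambda$ dimensions. Let $P$ be a volumetric spanner of these vectors. By Cauchy–Schwarz,
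$$\mathbb E\max_a\langle\omega_a,x\rangle^2\le\sum_{\omega\in P}\|\omega\|_\mu^2=O(d\Lambda\sigma^2).$$
The policy has suboptimality at most $2\kappa\,\mathbb E\max_a|\langle\omega_a,x\rangle|=O(d\Lambda\sigma)$. All steps consist of linear algebra and convex least squares, for which inverse polynomial accuracy suffices. ∎

## B Proofs and Supporting Results from Section 4

### B.1 Supporting Results

Fix one call to Halve and condition on its input. Constants in $O(\cdot)$ do not depend on $C_1$ in Sections B.1 and B.2. We use the relations
$$\Gamma\ge\max\{p,K\sqrt p\},\qquad\frac KD\le\frac\Gamma p=\frac{K(K+p)}\Gamma,\qquad\frac p{h_0}\le\frac\Gamma\eta.$$
Since $h_0\le h_a\le3$, for large $C_1$ we have
$$k_a\le\frac{4000p}{h_a}<n,\qquad\gamma_a\le\frac1{100\Lambda},\qquad\beta nh_0\ge2\Lambda. \tag{5}$$
By (2), w.h.p. the samples in Steps 1 and 4 each contain at most $3ns$ contexts from $X$, and
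$$\mu(X_a)\le h_a\ \text{ for all }a,\qquad\sum_ah_a\le7sD. \tag{6}$$

Let $e_a$ be the quantity $e$ of Lemma 3 for the region $X_a$ and the function $R(\cdot,a)$. Define
$$\pi_a=\min\big\{1,\max\{1/D,\ e_a/(6\lambda)\}\big\}.$$
These numbers are determined by Step 1.

**Lemma 6 (Screening).** W.h.p., the following hold.

1. Each run of Screen returns a set that contains $\{a:\xi_a\le\pi_a\}$ and is contained in $\{a:\xi_a\le9\pi_a\}$.
2. $\mu(X_{\rm cr})\le s/16$.
3. No overflow occurs.

*Proof.* Fix $x$. The variables $3\Lambda q_a$ are independent, lie in $[0,1]$, and have mean $(1+\ln D)/D$. By (2), $\sum_{a\in U(x)}q_a\le1$ w.h.p. Contexts are independent of $\xi$, so w.h.p. Screen never overflows.

Given $\xi$, the data of any one action can be coupled with the experiment of Lemma 3 so that the two agree unless an overflow occurs. Thus w.h.p.
$$|\hat e_a-e_a|\le e_a/2+\lambda\xi_a\qquad\text{whenever }\xi_a>1/D.$$
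Such an action is returned if $\xi_a\le e_a/(6\lambda)$, and only if $\xi_a\le3e_a/(2\lambda)$. This proves the first claim.

In Step 1, each pending action at a context in $X$ has probability at least $1/D$. Apply Lemma 1, with all functions set to zero outside $X$. It gives
$$\sum_ae_a\le\sum_a\mathbb E[\mathbf 1_{X_a}R(x,a)^2]=O(Dd(K+p)\Lambda/n).$$
Hence $\sum_a\pi_a=O(d\Gamma/p)$, and (2) gives $|A_0|=O(d\Lambda\Gamma/p)$. By Markov's inequality, (5) and (6),
$$\mu(X_{\rm cr})\le100\sum_{a\in A_0}\gamma_ah_a=O\Big(\frac{d\Lambda^2\Gamma}{n\sigma^2}\Big)\le\frac\eta{16}\le\frac s{16}.$$

It remains to exclude overflows at the rates $\gamma_a$. Fix $x$ and let $L=\sum_{a\in U(x)}\pi_a\gamma_a$. The first claim, (2) and (5) give, w.h.p.,
$$\sum_{a\in A_0\cap U(x)}\gamma_a\ge\frac L2-\frac1{100},\qquad\sum_{a\in A\cap U(x)}\gamma_a\le18L+\frac1{100}.$$
If $x\in X\setminus X_{\rm cr}$, the first inequality gives $L\le4/100$. The second sum is then less than one. ∎

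**Lemma 7 (Pointwise learning).** W.h.p., the following hold.

1. $\sum_a\mu(Y_a\setminus Z_a)\le sD/16$.
2. For all $a$ and $t>0$, we have $\mu\{x\in Z_a:|R(x,a)|>t\}\le4e_a/t^2$, up to a negligible additive term.
3. For all $a\in A$ and essentially all $x\in Z_a$, we have $|\langle\tilde\theta_a-\theta_a,x\rangle|\le\sigma/2$.

*Proof.* A row $t$ of a matrix is dominated by the other rows exactly when its leverage $\Pi_{tt}$ is at most $1/2$. Leverages sum to at most $p$, so at most $2p$ rows are undominated. By exchangeability,
$$\mathbb E\big[\mathbf 1_Y(x)(1-\operatorname{dep}_{Y,k}(x))\big]\le\frac{2p}{k+1}.$$
Write $\operatorname{dep}_a=\operatorname{dep}_{Y_a,k_a}$. By Hoeffding's inequality, essentially all $x\in Z_a$ have $\operatorname{dep}_a(x)\ge1/2$, and essentially all $x\in Y_a\setminus Z_a$ have $\operatorname{dep}_a(x)<7/8$. The points of $Y_a$ with the latter property have mass at most $16p/k_a\le h_a/125$. Summing and using (6) proves the first claim.

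By monotonicity, $\operatorname{dep}_{X_a,n-1}\ge\operatorname{dep}_a$. So if $x_1\in Y_a$ has $\operatorname{dep}_a(x_1)\ge1/2$, then $\mathbb E[1-\Pi_{11}\mid x_1]\ge1/4$ in the definition of $e_a$. Markov's inequality gives the second claim.

For the third claim, condition on everything before the last $n$ rounds of Step 5. Fix $a\in A$ and $x$ with $\operatorname{dep}_a(x)\ge1/2$. Barring overflow, the data of $a$ can be generated as follows: in every round, toss a coin of bias $\gamma_a$ independently of the context, and observe a reward if the coin lands heads and $x_t\in Y_a$.

By (2), w.h.p. the rounds with heads contain $b=\lceil64\Lambda/\sigma^2\rceil$ disjoint $(Y_a,k_a)$-blocks, and at least $b/8$ of these blocks dominate $x$. The design matrix $V$ then satisfies $V\succeq(8\Lambda/\sigma^2)xx^\top$. Given the design, $\langle\tilde\theta_a-\theta_a,x\rangle$ is centered and sub-Gaussian, with variance proxy $x^\top V^+x\le\sigma^2/(8\Lambda)$. Its absolute value exceeds $\sigma/2$ with probability at most $2e^{-\Lambda}$. ∎

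From now on, $w(x,a)=|R(x,a)|+\sigma$.

**Lemma 8 (Short certificates exist).** Suppose $|\mathcal S\cap X|\le3ns$. For every $A\subseteq[K]$, some certificate with $F\subseteq A$ 1-explains all actions of $A$ under $w$.

*Proof.* Since $f^\star,\hat f\in\mathcal F$, we can write $R(x,a)=\langle v_a,u(x)\rangle$ in $\mathbb R^{2d}$, with $\|v_a\|\le2$ and $\|u(x)\|\le1$. Round each $v_a$ to a nearest point $z_a\in\mathcal N$. Then $|\langle z_b,u(x)\rangle|\le w(x,b)$ for all $b$. For any choice of $F$, definition (4) therefore gives $|\langle v,u(x)\rangle|\le\|v\|_{x,w}$ for all $v$. In particular,
$$w(x,a)\le|\langle z_a,u(x)\rangle|+2\sigma\le\|z_a\|_{x,w}+2\sigma,$$
so the witness $z_a$ always satisfies (i).

Start with $F=\emptyset$. While some $a\in A$ violates (ii) with witness $z_a$, add $a$ to $F$ and charge every sample context at which the inequality failed. An anchor never violates (ii), so the process ends. Each addition makes more than $\beta nh_0$ charges.

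The unit ball of $\|\cdot\|_{x,w}$ is $\operatorname{aconv}(\mathbb B\cup\{z_b/w(x,b):b\in F,\ x\in Z_b\})$. Hence the vectors $z_a/w(x,a)$ of the actions that charge a fixed $x$ satisfy the hypothesis of Lemma 4; their norms are at most $2/\sigma\le T$. Each context is thus charged fewer than $2d\Lambda$ times, and
$$|F|\le\frac{3ns\cdot2d\Lambda}{\beta nh_0}=m.\qquad∎$$

### B.2 Proof of Lemma 5

We intersect the high-probability events above with those below. Steps 1–3 and 5 do not use $\mathcal S$, so $\mathcal S$ is independent of everything they compute.

**A certificate is found.** By Lemma 7(3), for essentially all $x$,
$$\tfrac12w(x,a)\le\hat w(x,a)\le2w(x,a)\qquad\text{for all }a\in A\text{ with }x\in Z_a. \tag{7}$$
W.h.p., this includes every $x\in\mathcal S$. Under (7), the norms $\|\cdot\|_{x,w}$ and $\|\cdot\|_{x,\hat w}$ agree within a factor of two whenever $F\subseteq A$. Exchanging $w$ and $\hat w$ in Definition 1 therefore multiplies $c$ by at most four. By Lemma 8, Step 6 succeeds. The certificate it selects 16-explains every action of $A$ under $w$.

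**The certificate generalizes across actions.** For any certificate $\mathcal C$, let $\mathcal U(\mathcal C)$ be the set of actions that it does not 16-explain under $w$. This set is determined by Steps 1–4. It is thus independent of the variables $\xi_a$ drawn in Step 5, and
$$\Pr\big[\xi_a>\pi_a\text{ for all }a\in\mathcal U(\mathcal C)\big]\le\exp\Big(-\sum_{a\in\mathcal U(\mathcal C)}\pi_a\Big).$$
There are at most $(1+K|\mathcal N|)^m=\exp(O(d^3\Lambda^2K/D))$ certificates. For the selected one, the set $\mathcal U=\mathcal U(\mathcal C)$ is disjoint from $A$, and $A$ contains every $a$ with $\xi_a\le\pi_a$. A union bound gives, w.h.p.,
$$\sum_{a\in\mathcal U}\pi_a=O(d^3\Lambda^2K/D).$$
Every $a\notin A$ has $\pi_a<1$, and hence $e_a\le6\lambda\pi_a$. By Lemma 7(2),
$$\sum_{a\in\mathcal U}\mu\{x\in Z_a:|R(x,a)|>\Delta\}=O\Big(\frac{d^3\Lambda^3\Gamma}{n\Delta^2}\Big)\le\frac\eta3. \tag{8}$$

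**Explained actions are settled correctly.** For each $a\notin A\cup\mathcal U$, fix a witness $v_a$ for Definition 1 with $c=16$ and weights $w$.

We first extend (i) beyond the sample. There are $\exp(O(Kd\Lambda))$ ways to choose a certificate, a set of actions, and their witnesses. For each choice, the contexts at which (i) fails for one of these actions form a set that does not depend on $\mathcal S$. The sample misses a set of mass $t$ with probability at most $e^{-nt}$. So w.h.p., outside a set of mass $O(Kd\Lambda/n)\le\eta/3$,
$$|R(x,a)|\le16(\|v_a\|_{x,w}+2\sigma)\qquad\text{for all }a\notin A\cup\mathcal U\text{ with }x\in Z_a. \tag{9}$$

Next we show that $v_a\in Q_a$. For every action with $\pi_a<1$, Lemma 7(2) bounds the mass of $\{x\in Z_a:|R(x,a)|>\sigma\}$ by $24\lambda/\sigma^2$ plus a negligible term. This is at most $\beta h_0/4$ for large $C_1$. By (2) and (5), w.h.p. this set contains at most $\beta nh_a$ sample contexts. Together with (ii), this shows that for all but $2\beta nh_a$ of the $x\in\mathcal S\cap Z_a$,
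$$\|v_a\|_{x,\hat w}\le2\cdot16\kappa\cdot2\sigma=64\kappa\sigma.$$
Thus $v_a\in Q_a$.

By Lemma 2, $v_a$ is a combination of the vectors in $P_a$, with coefficients of $\ell_1$-norm at most $\sqrt{24d}$. If $(x,a)$ is settled, it follows that $\|v_a\|_{x,\hat w}\le64\sqrt{24d}\,\kappa\sigma$. Wherever (7) and (9) hold, we obtain
$$|R(x,a)|\le16\big(128\sqrt{24d}\,\kappa\sigma+2\sigma\big)\le16000\,d\sqrt\Lambda\,\sigma=\Delta.$$
Actions in $\mathcal U$ are covered by (8), and actions in $A$ by Lemma 7(3). This proves (b).

**Most pairs are settled.** Let $g(x)\in[0,1]$ be $1/D$ times the number of actions $a\notin A$ for which $x\in Z_a$ and $(x,a)$ is not settled. By the definition of $Q_a$ and by (6),
$$\frac1n\sum_{x\in\mathcal S}g(x)\le\frac1D\sum_a24d\cdot2\beta h_a\le0.017s.$$
Given Steps 1–3 and 5, the function $g$ is determined by the certificate and the spanners. There are $\exp(O(Kd^2\Lambda))$ possibilities. By (2) and a union bound, w.h.p.
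$$\mathbb Eg\le0.034s+O(Kd^2\Lambda/n)\le s/16.$$

A pair $(x,a)$ with $x\in X_a$ stays pending only if $x\in X_{\rm cr}$, or $x\in Y_a\setminus Z_a$, or the pair is counted by $g$. By Lemmas 6(2) and 7(1), the new pending lists $U'$ satisfy $\mathbb E[\mathbf 1_X|U'(x)|]\le3sD/16$. Markov's inequality proves (a). ∎

### B.3 Proof of Theorem 3

ListEstimate uses at most $\Lambda$ values of $D$, and at most $\Lambda$ values of $s$ for each. By Lemma 5(a) and induction, w.h.p. every call to Halve receives a valid bound $s$. The calls err on total mass at most $\Lambda^2\eta$. The contexts settled with zeros have total mass at most $\Lambda\eta$.

The last pending lists have size at most $D_0$. By Lemma 1, the final fit satisfies
$$\mathbb E\sum_{a\in U(x)}(\hat f-f^\star)(x,a)^2=O\big(D_0d(K+p)\Lambda/n\big)=O(d\Lambda\Gamma/n)\le\eta\Delta^2.$$
It therefore errs on mass at most $\eta$. The total is at most $3\Lambda^2\eta=\alpha$.

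Each call uses $O(\Lambda n)$ rounds. The whole procedure uses $O(\Lambda^3n)=O(d^3\Lambda^8\Gamma/(\alpha\Delta^2))$ rounds, and every action played belongs to $N(x_t)$. ∎

### B.4 Proof of Theorem 2

Let $L\le\Lambda$ be the number of scheduled phases. The event that a completed phase violates Theorem 3 contributes $O(1)$ regret, so we may exclude it. Call $x$ *accurate* in phase $\ell$ if $\bar f_\ell$ has error at most $\Delta_\ell$ on all of $N_\ell(x)$.

Suppose $x$ is accurate in all phases before $\ell$. By induction, $N_\ell(x)$ contains an optimal action, and each of its actions has gap at most $8\Delta_\ell$. Lists only shrink, so a context that is first inaccurate in phase $j$ has gaps at most $8\Delta_j$ from then on. Such contexts have mass at most $\alpha_0/\Delta_j$. The expected regret of a round that plays from $N_\ell$ is therefore at most $8\Delta_\ell+8L\alpha_0$.

Phase $\ell$ lasts at most $M/(\alpha_0\Delta_\ell)=T\alpha_0/\Delta_\ell$ rounds, and $\Delta_{L+1}<\alpha_0$. Summing gives
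$$\mathbf{Reg}(T)\le(16L+8)\alpha_0T+O(1)=\tilde O\big(d^{3/2}\sqrt{\Gamma T}\big).$$
If $K\ge p$, then $\Gamma\le K\sqrt{2p}$. ∎

## C Proofs from Section 5

Put $\ell=2\ln(4T)$. Let $\epsilon$ be a uniform sign vector, let $v$ be fixed, and let $I\in\{0,1\}$ depend on $\epsilon$ in any way. Integrating Hoeffding's tail bound gives $\mathbb E(\langle v,\epsilon\rangle^2-\ell\|v\|^2)_+\le4e^{-\ell/2}\|v\|^2$. Hence
$$\mathbb E\big[I\langle v,\epsilon\rangle^2\big]\le\|v\|^2\big(\ell\,\mathbb EI+1/T\big). \tag{10}$$
This limits what the learner gains by choosing the contexts on which to try an action.

### C.1 Proof of Theorem 4

**Instances.** The noise is standard Gaussian. Under $P_0$, all actions have mean zero. Under $P_j$, we draw $\theta_j\sim N(0,\tau^2I)$ and keep the other actions at zero. We remove the instances with $\|\theta_j\|>1$ at the end.

Let $V_{t,j}$ and $S_{t,j}$ be the sums of $x_ix_i^\top$ and of $r_ix_i$ over the rounds $i<t$ in which $j$ was played. Under $P_j$, the posterior of $\theta_j$ is Gaussian, with covariance and mean
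$$\Sigma_{t,j}=(\tau^{-2}I+V_{t,j})^{-1},\qquad m_{t,j}=\Sigma_{t,j}S_{t,j}.$$
Let $c=10^{-3}$ and $n=\lceil8T/k\rceil$. We consider three cases.

| Case | $k$ | $\tau^2$ | Context $x_t$ |
|---|---|---|---|
| 1 | $1$ | $cp/n$ | uniform on $\{\pm p^{-1/2}\}^p$ |
| 2 | $K$ | $c\sqrt{p/\ell}/n$ | uniform on $\{\pm p^{-1/2}\}^p$ |
| 3 | $\min\{K,\lfloor p/2\rfloor\}$ | $cp/n$ | uniform unit vector orthogonal to $m_{t,1},\dots,m_{t,k}$ |

In each case, the law of $x_t$ depends only on the observed history, and $\mathbb E[x_tx_t^\top\mid\text{history}]\preceq(2/p)I$. Since $n\ge8p^2$, we also have
$$\tau^2n\le cp,\qquad\tau^2p\le c,\qquad n\tau^4\le c^2.$$

Choose $j\le k$ that is played at most $T/k$ times in expectation under $P_0$, and drop the subscript $j$ from $V,S,\Sigma,m$. Let $E$ be the event that $j$ is played fewer than $n$ times in the $T$ rounds. Then $P_0(E)\ge7/8$.

**The special action is rarely played.** We claim that $P_j(E)\ge1/2$. In Case 1, this holds because $n>T$.

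In the other cases, stop the process after the $n$th play of $j$, and let $I_t$ indicate one of these first $n$ plays. Under $P_j$, the predictive law of the reward of $j$ is $N(\langle m_t,x_t\rangle,1+v_t)$, where $v_t=x_t^\top\Sigma_tx_t\le\tau^2$. By the chain rule, the stopped processes satisfy
$$\mathrm{KL}(P_0\|P_j)\le\frac12\sum_t\mathbb E_0\big[I_t\langle m_t,x_t\rangle^2\big]+\frac{n\tau^4}4.$$

In Case 3, the sum vanishes. In Case 2, we use $\|m_t\|\le\tau^2\|S_t\|$. Under $P_0$, the stopped process $S_t$ is a martingale, and its expected squared norm at any stopping time is at most $n$. Summing over the first $n$ plays gives $\sum_t\mathbb E_0[I_t\|S_t\|^2]\le n^2$. By (10), the sum in the divergence is at most $\tau^4(\ell n^2+n)/p\le2c^2$. In both cases $\mathrm{KL}\le2c^2$, and Pinsker's inequality proves the claim.

**Regret per round.** Fix $t\le T+1$, where round $T+1$ evaluates a returned policy. Let $E_t\supseteq E$ be the event that $j$ was played fewer than $n$ times before round $t$.

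Given the history and $x_t$, the variable $\langle\theta_j,x_t\rangle$ is $N(\langle m_t,x_t\rangle,v_t)$. The regret is its negative part if $j$ is played, and its positive part otherwise. In either case, the conditional expected regret is at least
$$\sqrt{\frac{v_t}{2\pi}}-|\langle m_t,x_t\rangle|\ge\frac{v_t}{\tau\sqrt{2\pi}}-|\langle m_t,x_t\rangle|.$$

Since $\Sigma_t\succeq\tau^2I-\tau^4V_t$, on $E_t$ we have $\mathbb E[v_t\mid\text{history}]\ge(1-2c)\tau^2$. For the stopped process, the law of total variance gives $\mathbb E\|m_t\|^2=\mathbb E\operatorname{tr}(\tau^2I-\Sigma_t)\le\tau^4n$. Hence $\mathbb E[\mathbf 1_{E_t}|\langle m_t,x_t\rangle|]\le\sqrt{2c}\,\tau$. The expected regret in round $t$ is thus at least
$$\tau\Big(\frac{1-2c}{2\sqrt{2\pi}}-\sqrt{2c}\Big)\ge0.15\,\tau.$$

We have $\mathbb E\langle\theta_j,x_t\rangle^2\le2\tau^2$ and $P_j(\|\theta_j\|>1)\le\tau^2p\le c$. By Cauchy–Schwarz, instances with $\|\theta_j\|>1$ contribute at most $\sqrt{2c}\,\tau\le0.05\,\tau$ per round. So some admissible instance has regret at least $\tau T/10$, and some admissible instance gives expected suboptimality at least $\tau/10$. Cases 1 and 2 prove (a), and Case 3 proves (b). ∎

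### C.2 Proof of Theorem 5

Let contexts be uniform on $\{\pm1\}^J$, and let rewards take values in $\{\pm1\}$. Set
$$n=\lceil8T/K\rceil,\qquad\tau^2=\frac{\ln J}{2n}\le1,\qquad\mathcal G=\{x\mapsto\tau x_i:i\le J\}.$$
Under $P_0$, all means are zero. Under $P_j$, action $j$ has mean $\tau x_i$ for a uniformly random index $i$, and the other actions have mean zero. Choose $j$ and define $E$, $E_t$ and $I_t$ as in Section C.1, with $k=K$.

Let $L_{t,i}=\prod_{t'\le t}(1+I_{t'}\tau r_{t'}x_{t',i})$. The likelihood ratio of the stopped processes is $J^{-1}\sum_iL_{T,i}$. Under $P_0$, each $L_{t,i}$ is a martingale, and each counted play multiplies its conditional second moment by $1+\tau^2$. Therefore
$$J+\tau^2\sum_t\mathbb E_0\big[I_t\|L_{t-1}\|^2\big]=\mathbb E_0\|L_T\|^2\le J(1+\tau^2)^n\le J^{3/2}.$$
By orthogonality of martingale increments and (10),
$$\chi^2(P_j\|P_0)=\frac{\tau^2}{J^2}\sum_t\mathbb E_0\big[I_t\langle L_{t-1},x_t\rangle^2\big]\le\frac{\ell+1}{\sqrt J}\le\frac14.$$
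The total variation distance is at most $1/4$, so $P_j(E)\ge5/8$.

A round with $x_{t,i}=1$ and $a_t\ne j$ costs $\tau$. The context $x_t$ is independent of $E_t$ and $i$, and $n\le9T/K\le9T/64$. The regret under $P_j$ is thus at least
$$\tau\sum_t\mathbb E\big[\mathbf 1_{E_t}\big(\mathbf 1\{x_{t,i}=1\}-\mathbf 1\{a_t=j\}\big)\big]\ge\tau\Big(\frac{5T}{16}-n\Big)=\Omega\big(\sqrt{KT\log J}\big).$$
Some fixed index $i$ attains this average. ∎
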